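# Why Larger Datasets Can Be Repeated More: A Short Proof of Multi-Epoch Scaling in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The *effective reuse rate* $E(K,N)$ expresses the value of $K$ epochs on $N$ samples in units of $N$ fresh samples. For optimally tuned constant-rate SGD in strongly convex linear regression, Yan et al. (2026) showed that (1) $E(K,N)\sim K$ when $K=o(\log N)$, and (2) $E(K,N)$ is asymptotic to an explicit multiple of $\log N$ when $K=\omega(\log N)$ and $K=O(N^{0.1})$. We give a short proof of this theorem and of the underlying risk asymptotics, with the same constants. The effect of shuffling reduces to the probability that two steps use the same sample, and a one-step energy identity rules out large learning rates. The only concentration tool is the scalar Azuma–Hoeffding inequality. Both regimes come from one formula, which also covers the transition $K\asymp\log N$. A brief further argument removes the upper bound on $K$.

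## 1 Introduction

The standard scaling laws for language models (Kaplan et al., 2020; Hoffmann et al., 2022) describe training on fresh data. When data is scarce, a corpus is used for several epochs instead. Experiments by Muennighoff et al. (2023) indicate that the first few repetitions are almost as useful as new data, while later ones add little.

Yan et al. (2026) made this picture precise in linear regression. They let $N\cdot E(K,N)$ be the number of samples that one-pass SGD needs to match $K$ epochs on $N$ samples. Their main theorem says that, under strong convexity, $E(K,N)$ first grows like $K$ and then saturates at order $\log N$. The useful number of epochs therefore increases with the dataset.

The proof is long, because the SGD update matrices do not commute and are dependent across epochs. This paper asks: *how much of this dependence must be understood to obtain the sharp constants?* It turns out that independence within a single epoch is enough, together with the fact that every update matrix is a contraction.

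**Our Contributions.**

1. In Section 4 and Appendix B, we reprove Theorems 4.1 and 4.2 of Yan et al. (2026) in full. The proof consists of four short lemmas and does not distinguish small $K$ from large $K$.
2. The same proof determines $E(K,N)$ in the window $K\asymp\log N$, which those theorems leave out.
3. In Appendix C, we remove the assumption $K=O(N^{0.1})$. This appendix is not needed for the original statements.

## 2 Related Work

**Data Reuse in Linear Models.** Lin et al. (2025) determine the order of the multi-pass risk under power-law spectra. Yang et al. (2026) develop a mean-field theory for fixed-order multi-epoch SGD on random features. Ying et al. (2018) compute the steady-state distance between reshuffled SGD and the *empirical* minimizer in an approximating linear model. Geometrically weighted sums over a permutation, and the resulting hyperbolic tangent, already appear in their work.

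**Origins of the Tools.** Comparing a random linear recursion with the one driven by the mean matrix is the first step of the perturbation method of Aguech et al. (2000); see also Durmus et al. (2022). Martingale decompositions of matrix products are standard and underlie Huang et al. (2022). Energy identities are a classical tool in adaptive filtering (Yousef and Sayed, 1999). Appendix C adapts the proof of the Gauss–Markov theorem.

**Comparison with Yan et al. (2026).** Theirs is the only earlier proof we know. We keep its bias–variance decomposition and its idea of replacing products by powers of the mean update. Our fixed-rate variance formula (7) is also theirs, although we derive it differently. None of their lemmas is used. The simplifications are as follows.

| Task | Yan et al. (2026) | This paper |
|---|---|---|
| Random products | Matrix-product concentration, moments of order up to $2K$, expansion over subsets of epochs | One scalar fourth moment and the triangle inequality |
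| Variance | Sums over $K$-tuples of permutations, pseudo-expectations, four error terms | One error term and a collision probability |
| Bias | Three cases, with a separate covariance recursion for $K=1$ | Cauchy–Schwarz on the two halves of training |
| Tuning | Localization, approximation and minimization in each regime | Monotonicity of one function |

To exclude large learning rates, their Lemma G.5 replaces each factor of a matrix product by a smaller multiple of the identity. Non-commuting products are not monotone in the semidefinite order, so that step needs further justification. Our Lemma B.4 avoids it. Their results on Zipf-distributed data concern a different model and are not treated here.

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_S^2=v^\top Sv$. For a random vector or matrix $Y$, let $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. Limits are taken as $N\to\infty$ with the data distribution fixed. The relation $a\sim b$ means $a=(1+o(1))b$, and $a\lesssim b$ means $a=O(b)$. All such estimates are uniform in $K$ and $\eta$ over the stated ranges.

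**Linear Regression Problem.** An input $x\in\mathbb R^d$ satisfies $\|x\|\le D$. We choose coordinates in which
$$H:=\mathbb E[xx^\top]=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad \lambda_1\ge\dots\ge\lambda_d .$$
The label is $y=\langle w^*,x\rangle+\xi$, where $\xi$ is independent of $x$, with mean zero and variance $\sigma^2>0$. The excess risk of a weight $w$ is $\mathcal R(w)=\frac12\|w-w^*\|_H^2$.

**Multi-Epoch SGD.** Draw i.i.d. samples $(x_i,y_i)_{i=1}^N$, with noises $\xi_i$. Each of the $K$ epochs visits them in a uniformly random order, independent of the data and of the other epochs. Let $T=KN$, and let $j_t$ be the index visited at step $t\in\{1,\dots,T\}$. Starting from $w_0=0$, set
$$w_t=w_{t-1}-\eta\big(\langle w_{t-1},x_{j_t}\rangle-y_{j_t}\big)x_{j_t}.$$

**Optimally Tuned Risk.** Define
$$\bar{\mathcal R}(K,N;\eta)=\mathbb E\,\mathcal R(w_T),\qquad \bar{\mathcal R}^*(K,N)=\inf_{0<\eta\le D^{-2}}\bar{\mathcal R}(K,N;\eta).$$

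**Definition 3.1 (Effective Reuse Rate; Yan et al., 2026).**
$$E(K,N)=\frac1N\min\big\{n\in\mathbb Z_{\ge0}:\ \bar{\mathcal R}^*(1,n)\le\bar{\mathcal R}^*(K,N)\big\}.$$

## 4 Multi-Epoch Scaling under Strong Convexity

### 4.1 Main Results

**Assumption 4.1 (Strong Convexity).** There is a constant $\mu>0$ with $\lambda_d\ge\mu$.

Since $d\mu\le\operatorname{tr}H\le D^2$, this assumption also bounds the dimension. We therefore let constants depend on $d$.

**Assumption 4.2 (Signal in the Slowest Direction).** $w_d^*\ne0$.

Yan et al. assume in addition that every coordinate of $w^*$ is nonzero and that $K=O(N^{0.1})$. To state the results, put
$$f(u)=1+u-\tanh u,\qquad u_l=\frac{\lambda_l\log N}{4\lambda_dK}\quad(l=1,\dots,d).$$

**Theorem 4.1 (Optimal Risk).** *Under Assumptions 4.1 and 4.2, uniformly in $K\ge1$,*
$$\bar{\mathcal R}^*(K,N)\sim\frac{\sigma^2}{2N}\sum_{l=1}^df(u_l).\tag{1}$$
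*In particular,*
$$\bar{\mathcal R}^*(K,N)\sim\begin{cases}\dfrac{\sigma^2\operatorname{tr}H}{8\lambda_d}\cdot\dfrac{\log(KN)}{KN}&\text{if }K=o(\log N),\\[3mm]\dfrac{\sigma^2d}{2N}&\text{if }K=\omega(\log N).\end{cases}$$

Comparing (1) with its own case $K=1$ gives the reuse rate.

**Theorem 4.2 (Effective Reuse Rate).** *Under Assumptions 4.1 and 4.2, uniformly in $K\ge1$,*
$$E(K,N)\sim K\cdot\frac{\sum_lu_l}{\sum_lf(u_l)}.\tag{2}$$
*In particular,*
$$E(K,N)\sim\begin{cases}K&\text{if }K=o(\log N),\\[1mm]\dfrac{\operatorname{tr}H}{4\lambda_dd}\cdot\log N&\text{if }K=\omega(\log N).\end{cases}$$

The two "in particular" statements are the conclusions of Theorems 4.1 and 4.2 of Yan et al. (2026).

**One Curve Connects the Two Regimes.** The regimes correspond to $f(u)\sim u$ as $u\to\infty$ and $f(u)\to1$ as $u\to0$. Formula (2) also applies between them. For example, if $H$ is a multiple of the identity and $K\sim\frac14\log N$, then $E(K,N)/K\to1/(2-\tanh1)\approx0.81$.

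### 4.2 Proof Sketch

The complete proof is in Appendices A and B. It has four steps.

**Step 1: Bias–Variance Decomposition by Sample.** The final iterate is affine in the $N$ label noises. We collect all visits to sample $i$ into one coefficient $g_i$. The variance is then a squared norm of the family $(g_i)$, so it can be approximated using the triangle inequality.

**Step 2: Risk Approximation by a Scalar Martingale.** Within an epoch, a product of updates is $O(\eta\sqrt N)$ away from its mean. Over several epochs these errors at most add, whatever their dependence, because the factors are contractions. This shows that the bias passes from dominant to negligible near $\eta_0=\log N/(2\lambda_dT)$. From there up to $\eta T=N^{1/5}$, it also reduces the variance to a weighted sum of the probabilities $\Pr(j_s=j_t)$, each equal to $1$, $0$ or $1/N$.

**Step 3: Excluding Large Learning Rates.** If $\eta T>N^{1/5}$ and $K=O(N^{0.1})$, the last epoch essentially erases everything before it. An exact identity ties the noise that a step injects to the contraction that it achieves. Erasing the past therefore costs variance of order $\eta$, which is too much.

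**Step 4: Tuning the Learning Rate.** The approximate variance increases with $\eta$. The optimal risk is thus determined by its value at the threshold $\eta_0$, which gives (1).

## 5 Conclusion

The sharp reuse law in strongly convex linear regression follows from a scalar martingale bound, a collision probability and an energy identity. Two directions remain. (i) Our constants depend on $d$ and $\lambda_d$, so growing dimension and decaying spectra need other estimates. (ii) The collision computation makes sense for any deterministic learning-rate schedule, and it may help determine $E(K,N)$ under learning-rate decay.

## Appendix A. Additional Notations

**Normalization.** Replacing $(x,w,w^*,\eta)$ by $(x/D,Dw,Dw^*,D^2\eta)$ preserves all predictions and all ratios $\lambda_l/\lambda_d$. We may therefore take $D=1$. With $\lambda:=\lambda_d$, we then have $0<\eta\le1$ and $\lambda\|v\|^2\le\|v\|_H^2\le\|v\|^2$.

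**Update Matrices.** Let
$$z_t=x_{j_t},\qquad M_t=I-\eta z_tz_t^\top,\qquad \bar M=I-\eta H,$$
$$\Phi_{s,t}=M_tM_{t-1}\cdots M_{s+1},\qquad \Phi_{t,t}=I,\qquad \Phi_t=\Phi_{t,T}.$$
All of these matrices have norm at most one, and $\|\bar M\|=1-\eta\lambda$. Given the permutations, the inputs $z_t$ of any one epoch are i.i.d. copies of $x$.

**Reference Learning Rates.** Set
$$\eta_0=\frac{\log N}{2\lambda T},\qquad \eta_\pm=\frac{\log N\pm4\log\log N}{2\lambda T},\qquad\text{so that}\quad e^{-\lambda\eta_\pm T}=\frac{(\log N)^{\mp2}}{\sqrt N}.$$
For large $N$ we have $0<\eta_-<\eta_+<N^{1/5}/T<1$.

**The Variance Profile.** Let
$$F(\eta)=\frac1N\sum_{l=1}^d f(\eta N\lambda_l/2).$$
The right side of (1) equals $\frac{\sigma^2}2F(\eta_0)$. The function $f$ is increasing, since $f'=\tanh^2$, and it satisfies $\max(1,u)\le f(u)\le1+u$. Moreover $f(u)/u=1+(1-\tanh u)/u$ is decreasing. Hence $F(\eta)\le F(c\eta)\le cF(\eta)$ for $c\ge1$, and
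$$F(\eta_\pm)\sim F(\eta_0),\qquad \frac dN\le F(\eta_0)\lesssim\frac{\log N}N.\tag{3}$$

## Appendix B. Proof of Main Results

### B.1 Step I: Bias–Variance Decomposition by Sample

The error obeys $w_t-w^*=M_t(w_{t-1}-w^*)+\eta\xi_{j_t}z_t$. Unrolling gives
$$w_T-w^*=-\Phi_0w^*+\sum_{i=1}^N\xi_ig_i,\qquad g_i:=\eta\sum_{t:\,j_t=i}\Phi_tx_i .$$
Each $g_i$ has $K$ terms, one per epoch. The noises are centered and independent of each other, of the inputs and of the permutations. Therefore
$$2\bar{\mathcal R}(K,N;\eta)=\mathcal B+\sigma^2\mathcal V,\qquad \mathcal B:=\mathbb E\|\Phi_0w^*\|_H^2,\qquad \mathcal V:=\sum_{i=1}^N\mathbb E\|g_i\|_H^2.\tag{4}$$

### B.2 Step II: Risk Approximation by a Scalar Martingale

We use the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967). It states that if $S$ is a sum of at most $N$ real martingale differences, each bounded by $\eta$ in absolute value, then $\Pr(|S|\ge v)\le2e^{-v^2/(2N\eta^2)}$ for all $v>0$. Integrating against $4v^3\,dv$ gives
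$$\mathbb ES^4\le16N^2\eta^4.\tag{5}$$

**Lemma B.1 (Products).** *For all $0\le s\le t\le T$, conditionally on the permutations and hence also unconditionally,*
$$\|\Phi_{s,t}-\bar M^{t-s}\|_{L^4}\le\delta:=2d\,\eta K\sqrt N=\frac{2d\,\eta T}{\sqrt N}.$$

*Proof.* Fix the permutations. Suppose first that steps $s+1,\dots,t$ lie in one epoch. Telescoping gives
$$\Delta:=\Phi_{s,t}-\bar M^{t-s}=\eta\sum_{r=s+1}^t\bar M^{t-r}(H-z_rz_r^\top)\Phi_{s,r-1}.$$
The $r$-th term has mean zero given $z_{s+1},\dots,z_{r-1}$. Also $\|H-z_rz_r^\top\|\le1$, since both matrices lie between $0$ and $I$. So (5) applies to every entry of $\Delta$. From $\|\Delta\|^4\le\|\Delta\|_F^4\le d^2\sum_{a,b}\Delta_{ab}^4$ we get $\|\Delta\|_{L^4}\le2d\eta\sqrt N$.

In general, cut the steps at epoch boundaries into at most $K$ pieces. For matrices of norm at most one,
$$\|P_k\cdots P_1-Q_k\cdots Q_1\|\le\sum_{i=1}^k\|P_i-Q_i\|.$$
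The triangle inequality in $L^4$ finishes the proof. ∎

**Lemma B.2 (Bias Term).** *If $\eta\le\eta_-$, then $\mathcal B\gtrsim(\log N)^4/N$. If $\eta=\eta_+$, then $\mathcal B=o(1/N)$.*

*Proof.* In both cases $\delta\lesssim\log N/\sqrt N$. For $\eta\le\eta_-$, Lemma B.1 gives
$$\sqrt{\mathcal B}\ge\|\bar M^{T}w^*\|_H-\delta\|w^*\|\ge\sqrt\lambda\,|w_d^*|\,(1-\lambda\eta_-)^T-\delta\|w^*\|.$$
Since $\eta_-^2T\to0$, we have $(1-\lambda\eta_-)^T\sim(\log N)^2/\sqrt N$. This dominates $\delta$ and proves the first claim.

For $\eta=\eta_+$, let $m=\lfloor T/2\rfloor$ and write $\Phi_0=\Phi_{m,T}\Phi_{0,m}$. By Cauchy–Schwarz and Lemma B.1,
$$\sqrt{\mathcal B}\le\|w^*\|\,\|\Phi_{m,T}\|_{L^4}\|\Phi_{0,m}\|_{L^4}\le\|w^*\|\big(e^{-\lambda\eta_+m}+\delta\big)^2 .$$
Here $e^{-\lambda\eta_+m}\lesssim N^{-1/4}/\log N$ and $\delta=o(N^{-1/4})$. Thus $\sqrt{\mathcal B}=o(N^{-1/2})$. ∎

**Lemma B.3 (Variance Term).** *If $\eta_-\le\eta\le N^{1/5}/T$, then $\mathcal V\sim F(\eta)$.*

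*Proof.* Let $\tilde g_i=\eta\sum_{t:\,j_t=i}\bar M^{T-t}x_i$ and $\tilde{\mathcal V}=\sum_i\mathbb E\|\tilde g_i\|_H^2$. Lemma B.1, applied given the permutations, yields $\|g_i-\tilde g_i\|_{L^2}\le\eta K\delta$. By the triangle inequality,
$$\Big|\sqrt{\mathcal V}-\sqrt{\tilde{\mathcal V}}\Big|\le\sqrt N\,\eta K\delta=\frac{2d(\eta T)^2}N\le2dN^{-3/5}.\tag{6}$$
Since $F(\eta)\ge d/N$, it suffices to show that $\tilde{\mathcal V}\sim F(\eta)$.

Fix a coordinate $l$, and put $a=\eta\lambda_l$ and $p_t=a(1-a)^{T-t}$. The $l$-th coordinate of $\tilde g_i$ is $(x_{i,l}/\lambda_l)\sum_{t:\,j_t=i}p_t$. The inputs are independent of the permutations, and $\mathbb Ex_{i,l}^2=\lambda_l$. So this coordinate contributes to $\tilde{\mathcal V}$ the amount
$$V_l=\mathbb E\sum_{i=1}^N\Big(\sum_{t:\,j_t=i}p_t\Big)^2=\sum_{s,t=1}^Tp_sp_t\Pr(j_s=j_t).$$
The probability is $1$ if $s=t$, is $0$ for distinct steps of one epoch, and is $1/N$ for steps in different epochs.

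Let $q=(1-a)^N$. The weights $p_t$ of epoch $k$ sum to $(1-q)q^{K-k}$. Summing three geometric series gives
$$\begin{aligned}NV_l&=N\sum_tp_t^2+\Big(\sum_tp_t\Big)^2-\sum_{k=1}^K(1-q)^2q^{2(K-k)}\\&=\frac{Na}{2-a}(1-q^{2K})+(1-q^K)^2-\frac{1-q}{1+q}(1-q^{2K}).\end{aligned}\tag{7}$$
Put $u=Na/2$. In the given range of $\eta$,
$$a\le N^{-4/5},\qquad q^K\le e^{-\lambda\eta_-T}\to0,\qquad |q-e^{-2u}|\le N|1-a-e^{-a}|\le Na^2\to0 .$$
Hence $NV_l=(1+o(1))u+1-\tanh u+o(1)$. As $f(u)\ge\max(1,u)$, this says $NV_l\sim f(u)$. Summing over $l$ proves the lemma. ∎

### B.3 Step III: Excluding Large Learning Rates

**Lemma B.4 (Last Epoch).** *For every $K$ and every $\eta\in(0,1]$,*
$$\mathbb E\|\Phi_{T-N}\|_F^2\le d\,e^{-\lambda\eta N}.\tag{8}$$
*If moreover $K\le N$ and $\eta N\ge(\log N)^2$, then $\mathcal V\gtrsim\eta$.*

*Proof.* We have $\Phi_{t-1}=\Phi_tM_t$ and $M_t^2=I-\eta(2-\eta\|z_t\|^2)z_tz_t^\top$. This gives the energy identity
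$$\|\Phi_t\|_F^2-\|\Phi_{t-1}\|_F^2=\eta\big(2-\eta\|z_t\|^2\big)\|\Phi_tz_t\|^2 .$$
Writing $c_t=\mathbb E\|\Phi_t\|_F^2$ and $b_t=\mathbb E\|\Phi_tz_t\|^2$, we obtain
$$\eta b_t\le c_t-c_{t-1}\le2\eta b_t.\tag{9}$$
For $t>T-N$, the input $z_t$ is independent of $\Phi_t$, so $b_t=\mathbb E\operatorname{tr}(\Phi_tH\Phi_t^\top)\ge\lambda c_t$. The left inequality in (9) then gives $c_{t-1}\le(1-\eta\lambda)c_t$. Since $c_T=d$, this proves (8).

Let $h_i$ be the term of $g_i$ that comes from the last epoch. The right inequality in (9) gives
$$\sum_i\mathbb E\|h_i\|^2=\eta^2\sum_{t>T-N}b_t\ge\frac\eta2(c_T-c_{T-N})\ge\frac{\eta d}2\big(1-e^{-\lambda\eta N}\big).$$
Every other term of $g_i$ has $\Phi_{T-N}$ as a left factor, so $\|g_i-h_i\|\le\eta K\|\Phi_{T-N}\|$. By the triangle inequality, (8) and $\eta\le\sqrt\eta$,
$$\sqrt{\mathcal V/\lambda}\ \ge\ \Big(\sum_i\mathbb E\|g_i\|^2\Big)^{1/2}\ge\ \sqrt{\eta d}\left(\sqrt{\frac{1-e^{-\lambda\eta N}}2}-K\sqrt N\,e^{-\lambda\eta N/2}\right).$$
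When $K\le N$ and $\eta N\ge(\log N)^2$, the last bracket tends to $1/\sqrt2$. ∎

### B.4 Step IV: Tuning the Learning Rate, Proof of Theorem 4.1

Assume $K\le N^{1/6}$. For large $N$ this contains the range $K=O(N^{0.1})$ of Yan et al. Larger $K$ is treated in Appendix C.

*Upper bound.* By (3), (4) and Lemmas B.2 and B.3,
$$2\bar{\mathcal R}(K,N;\eta_+)=o(1/N)+(1+o(1))\sigma^2F(\eta_+)\sim\sigma^2F(\eta_0).$$

*Lower bound.* Every $\eta\in(0,1]$ lies in one of three ranges.

1. If $\eta\le\eta_-$, then $\mathcal B\gtrsim(\log N)^4/N$ by Lemma B.2.
2. If $\eta_-\le\eta\le N^{1/5}/T$, then $\mathcal V\sim F(\eta)\ge F(\eta_-)\sim F(\eta_0)$ by Lemma B.3.
3. If $\eta>N^{1/5}/T$, then $\eta N>N^{1/30}\ge(\log N)^2$ for large $N$. Lemma B.4 gives $\mathcal V\gtrsim(\log N)^2/N$.

Since $F(\eta_0)\lesssim\log N/N$, in all three ranges $2\bar{\mathcal R}(K,N;\eta)\ge(1-o(1))\sigma^2F(\eta_0)$, uniformly in $\eta$. This proves (1).

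If $K=o(\log N)$, then every $u_l\to\infty$, so $f(u_l)\sim u_l$, and also $\log(KN)\sim\log N$. If $K=\omega(\log N)$, then every $u_l\to0$, so $f(u_l)\to1$. Substituting into (1) gives the two special cases. ∎

### B.5 Proof of Theorem 4.2

Let
$$\psi(n)=\frac{\sigma^2\operatorname{tr}H}{8\lambda}\cdot\frac{\log n}n,\qquad n_*=NK\,\frac{\sum_lu_l}{\sum_lf(u_l)}=\frac{\operatorname{tr}H\cdot\log N}{4\lambda F(\eta_0)} .$$
By (3), $N\lesssim n_*\lesssim N\log N$, so $\log n_*\sim\log N$. Theorem 4.1 therefore gives
$$\bar{\mathcal R}^*(K,N)\sim\psi(n_*),\qquad\text{and}\qquad\bar{\mathcal R}^*(1,n)\sim\psi(n)\ \text{ as }n\to\infty .$$
Fix $\varepsilon\in(0,1)$. For large $N$, the integer $n=\lceil(1+\varepsilon)n_*\rceil$ satisfies the inequality in Definition 3.1, because $\psi(n)\sim\psi(n_*)/(1+\varepsilon)$.

It remains to exclude all $n\le(1-\varepsilon)n_*$. Choose $n_0\ge3$ such that $\bar{\mathcal R}^*(1,n)\ge(1-\varepsilon/2)\psi(n)$ for $n\ge n_0$. The function $\psi$ decreases on $[3,\infty)$. So for $n_0\le n\le(1-\varepsilon)n_*$,
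$$\bar{\mathcal R}^*(1,n)\ge(1-\varepsilon/2)\,\psi\big((1-\varepsilon)n_*\big)\sim\frac{1-\varepsilon/2}{1-\varepsilon}\,\bar{\mathcal R}^*(K,N),$$
which excludes these $n$ for large $N$.

The finitely many $n<n_0$ are excluded because $\bar{\mathcal R}^*(K,N)\to0$ while $\bar{\mathcal R}^*(1,n)>0$. To see the positivity, note that $\bar{\mathcal R}(1,n;\eta)$ is a polynomial in $\eta$ with no zero on $[0,1]$. It equals $\frac12\|w^*\|_H^2>0$ if $\eta=0$ or $n=0$. Otherwise the last sample alone contributes $\eta^2\operatorname{tr}(H^2)>0$ to $\mathcal V$.

As $\varepsilon$ was arbitrary, $N\cdot E(K,N)\sim n_*$, which is (2). The special cases follow from $f(u_l)\sim u_l$ and $f(u_l)\to1$ respectively, together with $K\sum_lu_l=\operatorname{tr}H\cdot\log N/(4\lambda)$. ∎

## Appendix C. Analysis for Arbitrarily Many Epochs

The restriction $K\le N^{1/6}$ was used only in the third range of Section B.4. If $K>N^{1/6}$, then $F(\eta_0)\sim d/N$, and the following lemma handles that range instead. This completes Theorems 4.1 and 4.2 for all $K$.

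**Lemma C.1 (Statistical Floor).** *If $\eta\in(0,1]$ and $\eta T>N^{1/5}$, then $\mathcal V\ge(1-o(1))\,d/N$.*

*Proof.* Summing $\Phi_t-\Phi_{t-1}=\eta\Phi_tz_tz_t^\top$ over $t$ gives $I-\Phi_0=\sum_ig_ix_i^\top$. Take traces and expectations. Since $\mathbb E\|x_i\|_{H^{-1}}^2=d$, Cauchy–Schwarz yields
$$d-\mathbb E\operatorname{tr}\Phi_0=\sum_i\mathbb E\langle g_i,x_i\rangle\le\sqrt{\mathcal V\cdot Nd}.$$
It suffices to show that $\mathbb E\|\Phi_0\|\to0$. If $\eta N\ge\log N$, this follows from $\|\Phi_0\|\le\|\Phi_{T-N}\|$ and (8).

Otherwise let $k=\lceil\log N/(\eta N)\rceil$, so that $\log N\le k\eta N\le2\log N$. For large $N$ we have $k\le K$, because $K\eta N>N^{1/5}$. Applying Lemma B.1 to the run formed by the first $k$ epochs gives
$$\mathbb E\|\Phi_0\|\le\mathbb E\|\Phi_{0,kN}\|\le e^{-\lambda k\eta N}+2d\,\eta k\sqrt N\le N^{-\lambda}+\frac{4d\log N}{\sqrt N}\longrightarrow0 .\qquad∎$$
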